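# Collective Argumentation without Independence: Strategyproof Preservation of Extensions Forces a Near-Dictator

Claude

*Autonomous unpublished manuscript*

## Abstract

A group that merges the support-relations of bipolar argumentation frameworks may wish to keep every extension on which its members agree. Chen showed that a unanimous, grounded, neutral and independent rule with this property is a dictatorship, and suggested giving up independence. We drop both independence and neutrality, and require instead that no agent can bring the outcome closer to her own relation, in Hamming distance, by misreporting. We prove that every unanimous, grounded and strategyproof rule that preserves stable, d-preferred or s-preferred extensions for all attack relations has a near-dictator. If this agent submits $s$ supports on $m$ arguments, then, whatever the others submit, the outcome has the same chains of support as her relation up to $O(1+s/m)$ supports. This bound is optimal up to a constant factor. No such rule is anonymous once there are 99 arguments and two or more agents. For a single suitable attack relation on at least 397 arguments, we also rule out anonymous rules under each of these semantics and under the c-preferred semantics.

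## 1 Introduction

In a bipolar argumentation framework, arguments can support as well as attack one another [3]. Supports act through chains, and people who accept the same conclusion often reach it by different chains.

**Example 1.** Two members of a committee agree that "the carbon tax is raised" lends support to "emissions fall". For the first, the chain passes through "fuel demand drops". For the second, it passes through "clean investment grows". If the committee keeps only the shared supports, it loses a connection that both members accept. If it pools all supports, then in a larger debate it may join pieces of their reasoning into a chain that neither accepts. △

Chen [4] studied the aggregation of support-relations over a common set of arguments and attacks. The unanimity rule preserves conflict-freeness and admissibility. For stable and preferred extensions, however, every unanimous, grounded, neutral and independent rule that preserves them is a dictatorship. Chen proposed relaxing independence, for instance by using distance-based rules.

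If nothing replaces independence, preservation is easy: one can return the relation submitted most often. The real question is whether independence can be given up while keeping one of its main benefits. An independent and monotonic rule gives agents no reason to misrepresent their views [7]. Many non-independent rules share this feature when agents judge an outcome by the number of supports on which it differs from their own relation. Can one of them preserve extensions and still share power among the agents?

We show that this is essentially impossible. Let a rule be unanimous, grounded and strategyproof, and let it preserve stable, d-preferred or s-preferred extensions for every attack relation. Then there is an agent $i$ with the following power (Theorem 10). Whenever she submits a relation $S_i$ on $m$ arguments:

- all but $O(1+|S_i|/m)$ of the collective supports follow from her own by chaining;
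- adding $O(1+|S_i|/m)$ of her supports to the outcome restores every one of her chains.

The constants are absolute, so they do not depend on the number of agents. When her relation has bounded average degree, all other agents together can make only a bounded difference, however large the debate. The error term has the right order at all densities from linear to quadratic (Theorem 12). We also prove a version for rules designed for one fixed attack relation, which includes the c-preferred semantics (Theorem 11).

Proofs based on independence transfer the power of a coalition from one profile to another for free. We need a replacement for this step. We construct a dispute of bounded size in which any compromise would create or destroy a chain. Strategyproofness prevents its winner from changing when the dispute is moved by one argument, or when one support is added around it. We then use this small dispute to control arbitrary profiles.

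**Paper overview.** Section 2 recalls bipolar argumentation and Section 3 sets out the model. Section 4 contains the results. Section 5 discusses related work and Section 6 concludes. The longer proofs are in the appendix.

## 2 Bipolar argumentation

We use the definitions of [3, 4], which extend those of Dung [11]. A *bipolar argumentation framework* (BAF) is a triple $\langle \mathit{Arg},R,S\rangle$. Here $\mathit{Arg}$ is a finite set of arguments, and $R$ and $S$ are disjoint binary relations on it, called attack and support. Their disjointness is the *essential constraint*.

We write $S^*$ for the reflexive and transitive closure of $S$. If $(u,v)\in S^*$, we say that $u$ *reaches* $v$ in $S$, or that $S$ has a *chain* from $u$ to $v$. A support $(u,v)$ *touches* the arguments $u$ and $v$. It *leaves* a set that contains $u$ but not $v$, and *enters* a set that contains $v$ but not $u$.

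**Definition 1.** A set $\Delta\subseteq \mathit{Arg}$ *set-attacks* $v$ if a member of $\Delta$ reaches an attacker of $v$, or attacks an argument that reaches $v$. This covers direct, supported and secondary attacks. The set $\Delta$ is

- *conflict-free* if it set-attacks none of its members;
- *safe* if it set-attacks no argument reached by one of its members;
- *closed* if no support leaves it;
- *self-defending* if each direct attacker of a member is directly attacked by a member.

Safe sets are conflict-free.

**Definition 2.** A self-defending set is *d-admissible* if it is conflict-free, *s-admissible* if it is safe, and *c-admissible* if it is conflict-free and closed. The inclusion-maximal sets of these kinds are the *d-preferred*, *s-preferred* and *c-preferred* extensions. A *stable* extension is a conflict-free set that set-attacks every argument outside it.

All these notions depend on $S$ only through $S^*$.

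## 3 The model

Let $m=|\mathit{Arg}|$, and let $N=\{1,\dots,n\}$ be a set of $n\ge2$ agents. A *profile* is a tuple $\mathbf S=(S_1,\dots,S_n)$ of subsets of $\mathit{Arg}\times\mathit{Arg}$. An *aggregation rule* $F$ maps each profile to one such subset.

The *Hamming distance* $d(x,y)$ between two relations is the size of their symmetric difference. A relation $z$ is *between* $x$ and $y$ if $x\cap y\subseteq z\subseteq x\cup y$. In that case $d(x,z)+d(z,y)=d(x,y)$.

**Definition 3.** A rule $F$ is

- *unanimous* if $\bigcap_i S_i\subseteq F(\mathbf S)$ for all $\mathbf S$;
- *grounded* if $F(\mathbf S)\subseteq\bigcup_i S_i$ for all $\mathbf S$;
- *anonymous* if permuting the agents never changes the outcome;
- *strategyproof* if $d(S_i,F(\mathbf S))\le d(S_i,F(\mathbf S'))$ whenever $\mathbf S'$ differs from $\mathbf S$ only in the report of agent $i$.

We call a rule *regular* if it is unanimous, grounded and strategyproof.

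We do not assume *independence*, under which the decision on a support depends only on who submits it. Nor do we assume *neutrality*, under which supports submitted by the same agents are treated alike.

**Definition 4.** Let $\sigma$ be a semantics. A grounded rule $F$ *preserves $\sigma$-extensions for $R$* if, for each profile of relations disjoint from $R$, every common $\sigma$-extension of the BAFs $\langle\mathit{Arg},R,S_i\rangle$ is a $\sigma$-extension of $\langle\mathit{Arg},R,F(\mathbf S)\rangle$. It *preserves $\sigma$-extensions* if it does so for every $R$.

The second notion is the one used in the impossibility proofs of [4], which vary the attack relation.

**Example 2.** Fix $\lfloor m/3\rfloor$ disjoint triples $(u,v,w)$ of arguments. Return $S_1$, except that agent 2 decides on $(u,w)$ whenever $S_1$ contains both $(u,v)$ and $(v,w)$. Agent 2 cannot gain by lying. Agent 1 loses at most one decision per triple, and can prevent this only by withholding a support of that triple, which costs her as much. So the rule is regular, although it is not independent. Its outcome always has closure $S_1^*$, so it preserves all extensions. △

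The outcome in Example 2 can be far from $S_1$ in Hamming distance, yet agent 2 has no semantic influence. We therefore measure power in terms of chains.

**Definition 5.** The *deviation* $\operatorname{dev}(x,z)$ of a relation $z$ from a relation $x$ is the least $k$ such that

1. $|z\setminus x^*|\le k$, and
2. $x\subseteq(z\cup T)^*$ for some $T\subseteq x$ with $|T|\le k$.

The deviation is zero exactly when $x^*=z^*$. If it is at most $k$, we can add at most $k$ supports to each of $x$ and $z$ so that both have closure $(x\cup z)^*$.

We use two standard facts about a strategyproof rule.

**(F1)** *If an agent replaces her report by the current outcome, the outcome stays the same.* Otherwise an agent whose true relation is that outcome would gain by submitting the old report.

**(F2)** *Partition $N$ into nonempty groups, and let all members of each group submit the same relation. The resulting rule, with the groups as agents, is strategyproof.* To see this, let the members of a group switch from their true relation to a false one, one at a time. No switch brings the outcome closer to the true relation.

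## 4 Preservation results

The unanimity rule $F(\mathbf S)=\bigcap_iS_i$ is regular and anonymous. It preserves conflict-freeness and the three kinds of admissibility, because deleting supports cannot destroy them (see [4]). So strategyproofness is no obstacle for these properties, and we turn to extensions.

### 4.1 From extensions to chains

We first isolate a property of rules that does not mention attacks.

**Definition 6.** A profile is *anchored* if there are distinct arguments $a,b,c$ such that every agent submits $(a,c)$ and no other support touching $a$, $b$ or $c$. A rule is *chain-preserving* if every anchored profile satisfies
$$\bigcap_{i}S_i^*\ \subseteq\ F(\mathbf S)^*\ \subseteq\ \bigcup_i S_i^*.$$

**Lemma 1.** *A unanimous and grounded rule that preserves stable, d-preferred or s-preferred extensions is chain-preserving.*

If $F$ is regular and chain-preserving, so are the rules obtained from it by (F2). Much of the work therefore concerns two agents.

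**Lemma 2.** *Let $G$ be a regular two-agent rule on the subsets of a finite set, and put $\lambda(x,y)=d(y,G(x,y))$.*

*(a) If $G(x,y)=z$, then $G(x',z)=z$ for every $x'$ between $x$ and $z$.*

*(b) For all $x,y,x',y'$, we have $|\lambda(x,y)-\lambda(x',y')|\le 2d(x,x')+d(y,y')$.*

*(c) If $x\subseteq z$, $G(x,z)=z$ and $e\in z\setminus x$, then there is $z'$ with $x\subseteq z'\subseteq z\setminus\{e\}$, $|z\setminus z'|\le2$ and $G(x,z')=z'$.*

### 4.2 A dispute that admits no compromise

The *switch* has 98 arguments: $a,b,c,r,r'$ and, for each $j\in\{1,2,3\}$, the arguments $u^j_1,v^j_1,\dots,u^j_{15},v^j_{15},q^j$. Its *frame* $\Phi$ consists of $(a,c)$ and, for each $j$, the following supports:

- $(r,u^j_1)$ and $(q^j,r')$;
- $(v^j_\ell,u^j_{\ell+1})$ and $(u^j_{\ell+1},u^j_\ell)$ for $1\le\ell\le14$;
- $(q^j,u^k_{15})$ for both $k\ne j$.

Its three *tracks* are
$$T_j=\{(u^j_\ell,v^j_\ell):1\le \ell\le15\}\cup\{(v^j_{15},q^j)\}.$$
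Each track completes a chain from $r$ to $r'$. With double arrows for its own supports, this chain is
$$r\rightsquigarrow u^j_1\Rightarrow v^j_1\rightsquigarrow u^j_2\Rightarrow v^j_2\rightsquigarrow\cdots\rightsquigarrow u^j_{15}\Rightarrow v^j_{15}\Rightarrow q^j\rightsquigarrow r'.$$

Put $X_j=\Phi\cup T_j$. The *shortened* relation $X_j'$ is obtained from $X_j$ by replacing $(u^j_1,v^j_1)$ and $(u^j_2,v^j_2)$ with the single support $(u^j_1,v^j_2)$. For $j\ne k$,
$$|X_j|=113,\qquad d(X_j,X_k)=32,\qquad d(X'_j,X_k)=31,\qquad d(X_j,X_j')=3.$$
Each argument is touched by at most five supports of $X_j$.

A *placement* identifies the arguments of the switch with 98 distinct members of $\mathit{Arg}$. Given a placement, let $W$ be the set of remaining arguments, and put
$$h=v^1_{15},\qquad Y=(W\times\{h\})\cup(\{h\}\times W),\qquad \Omega=(W\times W)\cup Y.$$

In Lemmas 3–8 we assume that $m\ge99$ and that the given rule is regular and chain-preserving.

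**Lemma 3.** *Suppose that each agent submits the union of one of $X_1,X_2,X_3$ with a subset of $\Omega$. Then the outcome is the union of one of the submitted $X_j$ with a subset of $\Omega$. This remains true if one of the three relations $X_j$ is replaced throughout by $X_j'$.*

**Lemma 4.** *If there are two agents, exactly one of them has the following property. For every placement and all $j\ne k$, if she submits $X_j$ or $X'_j$ and the other submits $X_k$, then the outcome is her relation.*

We call a nonempty proper coalition $C\subset N$ *winning* if it has this property in the two-agent rule formed by the groups $C$ and $N\setminus C$.

**Lemma 5.** *Some single agent is a winning coalition, and the rule is not anonymous.*

### 4.3 From the switch to arbitrary profiles

Let $G$ be a regular and chain-preserving two-agent rule whose first agent is winning. The next two lemmas show that, while the switch is in dispute, she also controls the rest of the debate.

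**Lemma 6.** *Fix a placement. There is a regular two-agent rule $G'$ on the subsets of $\Omega$ such that*
$$G(X_1\cup x,\ X_2\cup y)=X_1\cup G'(x,y).$$
*For $x,y\subseteq W\times W$, it satisfies*
$$x^*\ \subseteq\ G'(x,y)^*\ \subseteq\ x^*\cup y^*.\tag{1}$$

**Lemma 7.** *Fix $p\in W$. If $x\subseteq z\subseteq (W\setminus\{p\})^2$ and $G'(x,z)=z$, then $|z\setminus x^*|\le8$.*

Inserting the switch into a profile changes few reported supports, provided that we place it on rarely used arguments.

**Lemma 8.** *Suppose that $G(x,z)=z$. If some set of 99 arguments is touched by at most $\theta$ supports of $x\cup z$, then $\operatorname{dev}(x,z)\le4\theta+315$.*

The last step shows that the other agents cannot make $\theta$ large. It gives a general theorem on the aggregation of directed graphs.

**Theorem 9.** *Let $F$ be regular and chain-preserving. If $m\ge99$, then $F$ is not anonymous. If $m\ge1525$, there is an agent $i$ such that every profile satisfies*
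$$\operatorname{dev}\bigl(S_i,F(\mathbf S)\bigr)\ \le\ 3555+36600\,\frac{|S_i|}{m}.\tag{2}$$

We have not optimised the constants. Deviations never exceed $m^2$, so a bound $O(1+|S_i|/m)$ with an absolute constant holds for all $m$.

### 4.4 Preservation results for extensions

**Theorem 10.** *Let $F$ be a unanimous, grounded and strategyproof rule that preserves stable, d-preferred or s-preferred extensions. If $m\ge99$, then $F$ is not anonymous. If $m\ge1525$, there is an agent $i$ for whom (2) holds on every profile.*

*Proof.* Combine Lemma 1 and Theorem 9. ∎

In particular, from 99 arguments on, every anonymous, unanimous and grounded rule that preserves one of these semantics can be manipulated. This includes all distance-based rules with these properties, whatever distance they minimise.

One might hope to do better by designing the rule for a known attack relation. In general this does not help.

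**Theorem 11.** *Let $\sigma$ be the stable, d-preferred, s-preferred or c-preferred semantics. Let $m\ge397$ and $k=\lfloor(m-1)/4\rfloor$. There are a set $V$ of $k$ arguments, an attack relation $R$ and a set $B$ of supports, with $V\times V$, $R$ and $B$ pairwise disjoint, such that the following holds for every regular rule $F$ that preserves $\sigma$-extensions for $R$.*

1. *$F$ is not anonymous.*
2. *If $k\ge1525$, there is an agent $i$ such that, for all $S_1,\dots,S_n\subseteq V\times V$,*
$$\operatorname{dev}\bigl(S_i,\ F(S_1\cup B,\dots,S_n\cup B)\setminus B\bigr)\le3555+36600\,\frac{|S_i|}{k}.$$

The proof uses only reports that satisfy the essential constraint for $R$. So the theorem also holds when other reports are forbidden.

### 4.5 The error term is necessary

Theorem 10 cannot be strengthened to exact dictatorship, even up to chains, and its dependence on $|S_i|/m$ is optimal.

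**Theorem 12.** *Let $1\le K\le\lfloor m/2\rfloor-2$. There are a regular rule $F$ that preserves extensions under all four semantics, and a relation $H$ with $Km\le|H|\le7Km$, such that for every agent $i$ some profile with $S_i=H$ satisfies*
$$\operatorname{dev}\bigl(S_i,F(\mathbf S)\bigr)\ \ge\ K\ \ge\ \frac18\Bigl(1+\frac{|S_i|}{m}\Bigr).$$

## 5 Related work

The model and the question of relaxing independence come from Chen [4]. That paper builds on the preservation results of Chen and Endriss [5] for attack relations, and on graph aggregation as developed by Endriss and Grandi [12]. The dictatorship theorems in these papers assume independence. Lauren, Belardinelli and Toni [14] study quota and oligarchic rules, which are independent, for bipolar assumption-based argumentation. Our results do not formally contain Chen's, which already apply to five arguments and do not assume strategyproofness.

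Coste-Marquis et al. [6] introduced distance-based merging of argumentation frameworks. Manipulation has been studied for families of propositional merging operators by Everaere, Konieczny and Marquis [13], and for particular operators on argument labellings by Awad et al. [2].

Dietrich and List [7] show that immunity to manipulation under all closeness-respecting preferences amounts to independence and monotonicity. Strategyproofness for Hamming preferences alone is weaker. Dokow and Falik [8] observe that it admits almost dictatorial rules, which prevents an exact analogue of the Gibbard–Satterthwaite theorem. They also show that it admits anonymous rules for rankings of three alternatives. So the small Condorcet-type configurations that suffice under independence do not by themselves suffice here.

The closest impossibility results concern other domains. Schummer and Vohra [16] obtain dictators for location on networks with cycles. Dokow, Feldman, Meir and Nehama [9] obtain near-dictators on large discrete cycles and relate them to subsets of the binary cube. Lederer [15], extending joint work with Eberl, gives a computer-aided proof that anonymity, unanimity and Kemeny-strategyproofness are incompatible for rankings. That result needs at least five alternatives and an even electorate, or four alternatives and an electorate divisible by four. In these settings, reports and outcomes lie in a fixed feasible set. In ours, any relation may be reported, and the constraints arise from agreement within the profile.

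Facts (F1) and (F2) are standard, and the use of a minimal winning coalition goes back to Arrow [1]. Exchanging two positions by a sequence of small moves, as in Lemma 4, is in the spirit of Chichilnisky's topological approach [10] and of the work on cycles cited above.

## 6 Conclusion

For unanimous and grounded rules, replacing independence and neutrality by strategyproofness leaves very little room for preserving extensions. Under the stable, d-preferred and s-preferred semantics, one agent determines the collective chains up to $O(1+|S_i|/m)$ supports, and this order is optimal.

Three questions remain. Our constants are large, and we do not know the least number of arguments at which anonymous rules cease to exist. For the c-preferred semantics, we bound the deviation only on the profiles of Theorem 11. Finally, we have considered only deterministic rules. Choosing a dictator at random preserves every extension and is strategyproof, and it would be interesting to know how much better randomised rules can do.

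## Appendix: Remaining Proofs

### Proof of Lemma 1

Take a profile anchored at $a,b,c$. By unanimity and groundedness, the outcome also contains $(a,c)$ and no other support touching these three arguments. So we need only consider chains between distinct arguments $s,t\notin\{a,b,c\}$.

Let $S$ be any relation in which $(a,c)$ is the only support touching $a,b,c$. For each semantics we give an attack relation $R$ and two sets, none of them depending on $S$. The first set is an extension exactly when $(s,t)\in S^*$, and the second exactly when $(s,t)\notin S^*$. Preserving these two extensions gives the two inclusions of Definition 6. Each attack below touches $a$, $b$ or $c$ and differs from $(a,c)$, so the essential constraint holds.

**Stable semantics.** Let $a$ attack $s$, and let $c$ attack every argument outside $\{a,t\}$. Then $\{a\}$ set-attacks everything outside $\{a,t\}$ through $c$. It never set-attacks $a$, and it set-attacks $t$ exactly when $s$ reaches $t$. The set $\{t\}$ set-attacks nothing. The two sets are $\{a\}$ and $\{a,t\}$.

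**The d-preferred semantics.** Let $a$ attack $s$, and let $b$ attack every argument outside $\{a,t\}$. The only attacker of $b$ is $b$ itself, so every admissible set lies in $\{a,t\}$. Both $a$ and $t$ have no direct attacker. The set $\{a\}$ is conflict-free, and $\{a,t\}$ is conflict-free exactly when $s$ does not reach $t$. The two sets are again $\{a\}$ and $\{a,t\}$.

**The s-preferred semantics.** Let $t$ attack $c$, and let $b$ attack every argument outside $\{a,s\}$. Every admissible set lies in $\{a,s\}$, whose members have no direct attacker. The set $\{a\}$ is safe. If $s$ reaches $t$, then $\{a,s\}$ set-attacks $c$, which $a$ reaches. Otherwise $\{a,s\}$ set-attacks nothing. The two sets are $\{a\}$ and $\{a,s\}$. ∎

### Proof of Lemma 2

(a) By (F1), $G(x,z)=z$. The relation $w=G(x',z)$ lies between $x'$ and $z$, hence between $x$ and $z$. Thus $d(x,w)=d(x,z)-d(w,z)$. Strategyproofness gives $d(x,w)\ge d(x,z)$, so $w=z$.

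(b) Strategyproofness for the second agent gives
$$\lambda(x,y)\le d(y,G(x,y'))\le d(y,y')+\lambda(x,y').$$
By symmetry, replacing $y$ with $y'$ changes $\lambda$ by at most $d(y,y')$. Likewise, replacing $x$ with $x'$ changes the first agent's distance to the outcome by at most $d(x,x')$. Since $\lambda(x,y)=d(x,y)-d(x,G(x,y))$, this replacement changes $\lambda$ by at most $2d(x,x')$.

(c) Put $z'=G(x,z\setminus\{e\})$. Then $x\subseteq z'\subseteq z\setminus\{e\}$. By (b), $d(z\setminus\{e\},z')\le1$, and by (a), $G(x,z')=z'$. ∎

### Proof of Lemma 3

The profile is anchored. The supports in $\Omega$ touch the switch only at $h$. So a chain without repetitions between two arguments of the switch uses none of them, and we may ignore them. Within the switch, the outcome contains $\Phi$ and otherwise only supports from submitted tracks.

Every agent has a chain from $r$ to $r'$, so the outcome has one. Suppose that it starts with $(r,u^j_1)$. Take any support $e$ of track $j$, and consider the initial segment of
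$$u^j_1,v^j_1,\dots,u^j_{15},v^j_{15}$$
that ends at the tail of $e$. The chain must leave this segment, and $e$ is the only available support that does so. Hence the outcome contains all of track $j$.

For $j'\ne j''$ and any $\ell$, no agent has a chain from $v^{j'}_{15}$ to $v^{j''}_\ell$. Such a chain would start with a support of track $j'$ and end with a support of track $j''$. So the outcome has no such chain either.

Now let $k\neq j$. If the outcome contained a support of track $k$ entering some $v^k_\ell$, then $v^j_{15}$ would reach $v^k_\ell$. The chain would pass through $q^j$ and $u^k_{15}$, follow the backward supports of the frame, and end with that support. If the outcome contained $(v^k_{15},q^k)$, then $v^k_{15}$ would reach $v^j_{15}$ through $q^k$ and $u^j_{15}$. Both are impossible, so the outcome contains no support of track $k$.

Every step applies unchanged when one track is shortened. ∎

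### Proof of Lemma 4

By Lemma 3, $\lambda(X_1,X_2)\in\{0,32\}$ for every placement. Move one argument of the switch to an unused member of $\mathit{Arg}$. This changes each of $X_1$ and $X_2$ by at most 10 in Hamming distance. By Lemma 2(b), it changes $\lambda$ by at most 30, and hence not at all.

Any two placements are connected by such moves. Put the arguments in their target positions one at a time, first moving any other occupant of the target to an unused position. Such a position exists because $m\ge99$. Thus $\lambda(X_1,X_2)$ is the same for all placements. Permuting the indices $1,2,3$ in a placement gives another placement with the same frame. So $\lambda(X_j,X_k)$ has this same value for all $j\ne k$.

One agent therefore always obtains her relation when the two submit $X_j$ and $X_k$. After exchanging the names of the agents if necessary, she is the first, and the value is 32. By Lemma 2(b), $\lambda(X'_j,X_k)\ge32-6>0$. Lemma 3 now shows that the outcome at $(X_j',X_k)$ is $X'_j$. ∎

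### Proof of Lemma 5

By Lemma 4, exactly one of any two complementary nonempty coalitions is winning. Let $C$ be an inclusion-minimal winning coalition, and suppose that $|C|\ge2$. Split $C$ into nonempty sets $C_1,C_2$, and put $C_3=N\setminus C$. None of these three groups is winning, so the union of any two is winning. By (F2), we may treat the groups as three agents.

Consider the profile $(X'_1,X_2,X_3)$. By Lemma 3, the outcome is one of the three reports. If it were $X_2$, group 3 could submit $X'_1$ and obtain $X'_1$, because $C_1\cup C_3$ is winning. This would reduce its distance from 32 to 31. In the same way, the outcome is not $X_3$. So it is $X'_1$.

At the profile $(X_1,X_2,X_3)$, group 1 can therefore obtain an outcome at distance 3 from $X_1$. By strategyproofness and Lemma 3, the outcome at this profile is $X_1$. The same argument for group 2 shows that it is $X_2$, a contradiction. Hence $C=\{i\}$ for some agent $i$.

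Suppose that the rule is anonymous. Then $\{i'\}$ is also winning for some $i'\ne i$. Let $i'$ submit $X_2$ and everyone else submit $X_1$, so that the outcome is $X_2$. By (F1), the outcome remains $X_2$ when everyone except $i$ switches to $X_2$. This contradicts the fact that $\{i\}$ is winning. ∎

### Proof of Lemma 6

**Definition of $G'$.** For $z\subseteq\Omega$, Lemma 3 and regularity show that $G(X_1\cup z,X_2\cup z)$ is $X_1\cup z$ or $X_2\cup z$. The corresponding value of $\lambda$ is 32 or 0. It is 32 when $z=\emptyset$, and adding one support to $z$ changes it by at most 3. Thus
$$G(X_1\cup z,X_2\cup z)=X_1\cup z\quad\text{for all }z\subseteq\Omega.\tag{3}$$

Now let $x,y\subseteq\Omega$, and suppose that $G(X_1\cup x,X_2\cup y)=X_2\cup z$ for some $z\subseteq\Omega$. The relation $X_1\cup z$ lies between $X_1\cup x$ and $X_2\cup z$, so Lemma 2(a) contradicts (3). By Lemma 3, the outcome therefore has the form $X_1\cup G'(x,y)$.

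The rule $G'$ inherits unanimity and groundedness. The agents' distances to the outcome under $G$ exceed those under $G'$ by the constants 0 and 32. So $G'$ also inherits strategyproofness.

**Proof of (1).** Let $x,y\subseteq W\times W$ and $z=G'(x,y)$. No support of this profile joins $W$ to the switch. Chain preservation for $G$ therefore gives $z^*\subseteq x^*\cup y^*$.

For the other inclusion, consider the profile $(X_1\cup x,\ X_2\cup z\cup Y)$, and write its outcome as $X_1\cup w$. We claim that $w\cap Y=\emptyset$.

- If $(s,h)\in w$ with $s\in W$, then $s$ reaches $q^1$ in the outcome. But the first agent has no support leaving $W$, and the second has no support entering $q^1$.
- If $(h,s)\in w$ with $s\in W$, then $u^1_{15}$ reaches $s$ in the outcome. But the first agent has no support entering $W$, and for the second agent $u^1_{15}$ reaches only the arguments $u^1_\ell$.

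Both cases contradict chain preservation, which proves the claim.

It follows that $d(z\cup Y,w)=|Y|+d(z,w)$. Under $G'$, the second agent could report $y$ and obtain $z$, which is at distance $|Y|$ from $z\cup Y$. Hence $w=z$.

Finally, let $(s,t)\in x$. Both agents in this profile have a chain from $s$ to $t$, the second through $h$. So the outcome $X_1\cup z$ has one too, and it must lie in $z$. Thus $x^*\subseteq z^*$. ∎

### Proof of Lemma 7

Call a pair $(x,z)$ *forced* if it satisfies the hypotheses of the lemma. By Lemma 2(a), if $(x,z)$ is forced and $x\subseteq x'\subseteq z$, then $(x',z)$ is forced. Steps 1 and 2 apply to every forced pair. We write $D=z\setminus x^*$.

**Step 1.** *Let $s\in W\setminus\{p\}$. At most one support of $z$ leaves the set of arguments that $s$ reaches in $x$. At most one enters the set of arguments that reach $s$ in $x$.*

Let $A$ be the first of these sets, and suppose that $k$ supports of $z$ leave it. None of them belongs to $x$. Put
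$$x'=x\cup\{(p,s)\},\qquad w=G'(x',z).$$
Then $x\subseteq w\subseteq z\cup\{(p,s)\}$. By (1), $p$ reaches $s$ in $w$. So $(p,s)\in w$, and $p$ reaches all of $A$ in $w$.

In both $x'$ and $z$, the argument $p$ reaches nothing outside $A\cup\{p\}$. By (1), $w$ contains none of the $k$ supports. Hence $d(x,w)\le d(x,z)-k+1$, and strategyproofness gives $k\le1$. The second assertion follows in the same way, using $(s,p)$.

If $e=(s,t)\in D$, then $e$ leaves the set of arguments that $s$ reaches in $x$. Step 1 therefore gives:
$$\text{for } e=(s,t)\in D,\text{ every chain from } s \text{ to } t \text{ in } z \text{ uses } e.\tag{4}$$

Write $s\le t$ if $s$ reaches $t$ in $z$, and $s\sim t$ if each reaches the other.

**Step 2.** *If $e=(s,t)$ and $f=(s',t')$ are distinct members of $D$, then $s\sim s'$ or $t\sim t'$.*

We first show that $s\le s'$ or $t\le t'$. Suppose that neither holds. Put
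$$x_0=z\setminus\{e,f\},\qquad x'=x_0\cup\{(t,s')\},\qquad w=G'(x',z).$$
By (1), $t$ reaches $s'$ in $w$.

If $e\in w$, then $s$ reaches $s'$ in $w$. Since it does not do so in $z$, it does so in $x'$ by (1), along a chain that uses $(t,s')$. The part before the first use is a chain from $s$ to $t$ in $x_0$, contradicting (4).

If $f\in w$, then $t$ reaches $t'$ in $w$. Again it must do so in $x'$, along a chain that uses $(t,s')$. The part after the last use is a chain from $s'$ to $t'$ in $x_0$, contradicting (4).

Thus $x_0\subseteq w\subseteq x'$, and $d(x_0,w)\le1$. But $G'(x_0,z)=z$ is at distance 2 from $x_0$. This contradicts strategyproofness.

We have shown that $s\le s'$ or $t\le t'$. By symmetry, $s'\le s$ or $t'\le t$. Up to exchanging $e$ and $f$, the only case left to check is $s\le s'$ and $t'\le t$. Follow a chain from $s$ to $s'$, then $f$, then a chain from $t'$ to $t$. By (4), one of these two chains uses $e$. If the first does, then $t\le s'\le t'$, so $t\sim t'$. If the second does, then $s'\le t'\le s$, so $s\sim s'$.

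**Step 3.** *We have $|D|\le8$.*

Assume that $D\ne\emptyset$. Either all tails of supports in $D$ are equivalent under $\sim$, or all heads are. Indeed, suppose that the tails are not all equivalent. Two supports with inequivalent tails have equivalent heads by Step 2. Two supports with equivalent tails can both be compared with a third whose tail lies in another class, so their heads are equivalent too. In either case there is an argument $o$ with
$$s\le o\le t\quad\text{for every }(s,t)\in D.\tag{5}$$

We explore $z$ from $o$. Having chosen $e_1,\dots,e_\ell$, with $\ell\ge0$, let $A_\ell$ be the set of arguments that $o$ reaches in $x\cup\{e_1,\dots,e_\ell\}$. If no support of $z$ leaves $A_\ell$, stop. Otherwise exactly one does, by Step 1 applied to this enlarged relation, and we call it $e_{\ell+1}$. It belongs to $D$, because no support of $x$ leaves $A_\ell$.

Suppose that $e_5$ exists. Both ends of $e_1$ and of $e_2$ lie in $A_2$. The heads of $e_4$ and $e_5$ lie outside $A_2$. So do their tails, since only $e_3$ leaves $A_2$.

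By Lemma 2(c), there is a forced pair $(x,z')$ in which $z'$ is obtained from $z$ by deleting $e_3$ and at most one further support. Then $z'\setminus x^*$ contains one of $e_1,e_2$ and one of $e_4,e_5$. But no support of $z'$ leaves $A_2$. This contradicts Step 2 for $(x,z')$.

So, after adding at most four supports of $D$ to $x$, the argument $o$ reaches everything that it reaches in $z$. Apply the same reasoning to the sets of arguments that reach $o$, using the second assertion of Step 1. After adding at most four more supports of $D$, every argument that reaches $o$ in $z$ also reaches it in the enlarged relation.

By (5), the two ends of any further support of $D$ would be joined by a chain that avoids it. This contradicts (4), so $|D|\le8$. ∎

### Proof of Lemma 8

Place the switch and the argument $p$ on the given 99 arguments. Let $x^\circ$ and $z^\circ$ be obtained from $x$ and $z$ by deleting all supports touching these arguments. Put $w=G'(x^\circ,z^\circ)$.

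We have $\lambda(x,z)=0$. Moreover, $d(x,X_1\cup x^\circ)$ and $d(z,X_2\cup z^\circ)$ are each at most $\theta+113$. Lemma 2(b) gives
$$32+d(z^\circ,w)=\lambda(X_1\cup x^\circ,X_2\cup z^\circ)\le3(\theta+113).$$
Hence $d(z^\circ,w)\le3\theta+307$.

By Lemma 2(a), $G'(x^\circ\cap w,w)=w$. Lemma 7 then gives $|w\setminus x^*|\le|w\setminus(x^\circ\cap w)^*|\le8$. Therefore
$$|z\setminus x^*|\le|z\setminus z^\circ|+|z^\circ\setminus w|+|w\setminus x^*|\le4\theta+315.$$

Next put $T=(x\setminus x^\circ)\cup(w\setminus z^\circ)$. Since $w\subseteq x^\circ\cup z^\circ$, we have $T\subseteq x$. Also $|T|\le4\theta+307$. The relation $z\cup T$ contains $w$ and $x\setminus x^\circ$, while $x^\circ\subseteq w^*$ by (1). Hence $x\subseteq(z\cup T)^*$. ∎

### Proof of Theorem 9

Lemma 5 shows that $F$ is not anonymous and provides a winning agent $i$. Let $G$ be the two-agent rule formed by $\{i\}$ and $N\setminus\{i\}$. Take any profile, and put $x=S_i$ and $z=F(\mathbf S)$. Applying (F1) to each other agent in turn gives $G(x,z)=z$.

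Let $U$ consist of the 1525 arguments touched by the fewest supports of $x$. Let $\tau$ be the number of supports of $x$ that touch $U$. Each support touches at most two arguments, so
$$\tau\le3050\,|x|/m.$$
Delete these supports from $x$ to obtain $x_0$, and put $w=G(x_0,z)$. By Lemma 2(b), $d(z,w)\le2\tau$.

Let $x_1=w\cap x_0^*$. This relation lies between $x_0$ and $w$, so $G(x_1,w)=w$ by Lemma 2(a). Its only supports touching $U$ are loops.

We claim that $|w\setminus x_1|\le711$. Suppose not. Applying Lemma 2(c) repeatedly, we obtain $w'$ with
$$x_1\subseteq w'\subseteq w,\qquad G(x_1,w')=w',\qquad |w'\setminus x_1|\in\{712,713\}.$$
The supports in $w'\setminus x_1$ touch at most 1426 arguments. So there are 99 arguments in $U$ that are touched in $w'$ only by loops. Lemma 8, with $\theta=99$, gives $|w'\setminus x_1^*|\le711$. However, $w'\setminus x_1$ is disjoint from $x_0^*$, and hence from its subset $x_1^*$. This gives $|w'\setminus x_1^*|\ge712$, a contradiction.

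Now choose any 99 arguments of $U$. By the claim, at most $99+711=810$ supports of $w$ touch them. So at most $810+2\tau$ supports of $z$ touch them, and at most $810+3\tau$ supports of $x\cup z$ do. Lemma 8 yields
$$\operatorname{dev}(x,z)\le4(810+3\tau)+315\le3555+36600\,|x|/m.\qquad\blacksquare$$

### Proof of Theorem 11

Choose a set $V$ of $k$ arguments, three further arguments $a_s,b_s,c_s$ for each $s\in V$, and one more argument $g$. All of these are distinct.

We construct $R$ and $B$ so that, for all distinct $s,t\in V$, there are two sets with the following property. For every $S\subseteq V\times V$, the first is a $\sigma$-extension of $\langle\mathit{Arg},R,S\cup B\rangle$ exactly when $(s,t)\in S^*$, and the second exactly when $(s,t)\notin S^*$.

In both constructions, $a_s$ attacks $s$ and every $a_{s'}$ with $s'\ne s$.

**Preferred semantics.** Put $B=\{(t,c_t):t\in V\}$. Let $b_t$ attack $b_{t'}$ and $c_{t'}$ for every $t'\ne t$. Let $g$ attack every argument that is not of the form $a_s$, $b_s$ or $c_s$, including itself.

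The only attacker of $g$ is $g$, so admissible sets contain only arguments of these three forms. Such arguments support nothing. Hence sets of them are closed, and are safe exactly when they are conflict-free. The three notions of admissibility therefore coincide.

The set $\{a_s,b_t\}$ is admissible. It directly attacks every other argument of the three forms except $c_t$. It defends $c_t$, and it set-attacks $c_t$ exactly when $s$ reaches $t$. Moreover, $\{c_t\}$ set-attacks nothing. The required sets are $\{a_s,b_t\}$ and $\{a_s,b_t,c_t\}$.

**Stable semantics.** Put $B=\{(b_t,c_t):t\in V\}$. Let $c_t$ attack every argument except $t$, $b_t$ and the arguments $a_{s'}$ with $s'\in V$.

The set $\{a_s,b_t\}$ is conflict-free and set-attacks everything outside $\{a_s,b_t,t\}$. It set-attacks $t$ exactly when $s$ reaches $t$, and $\{t\}$ set-attacks nothing. The required sets are $\{a_s,b_t\}$ and $\{a_s,b_t,t\}$.

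In both constructions, $R$, $B$ and $V\times V$ are pairwise disjoint. Define a rule on the subsets of $V\times V$ by
$$F_V(S_1,\dots,S_n)=F(S_1\cup B,\dots,S_n\cup B)\setminus B.$$
It is regular, and it is anonymous if $F$ is. Preservation of the two sets above, for all distinct $s,t$, shows that it is chain-preserving. Since $k\ge99$, Theorem 9 applied to $F_V$ gives both assertions. ∎

### Proof of Theorem 12

**The relation $H$.** Split $\mathit{Arg}$ into parts $V_1,V_2$, each of size at least $K+2$, and choose $K+2$ hubs in each part. Let $H$ contain all ordered pairs of distinct arguments in the same part of which at least one is a hub. Add $K+1$ pairs from $V_1\times V_2$. Then
$$Km\le|H|\le2(K+2)m+K+1\le7Km.$$

Any two distinct arguments in the same part are joined in $H$ by $K+1$ chains with no support in common. Put $Q=V_2\times V_1$. If a relation omits at most $K$ supports of $H$, its closure is therefore
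$$\begin{cases}\mathit{Arg}\times\mathit{Arg}&\text{if the relation meets }Q,\\(\mathit{Arg}\times\mathit{Arg})\setminus Q&\text{otherwise.}\end{cases}\tag{6}$$

**The rule.** For a relation $x$, put $\varphi(x)=(H\setminus x)\cup(Q\cap x)$. Given $x=S_1$ and $y=S_2$, let
$$\kappa(x,y)=\min\bigl\{\max\{0,K-|\varphi(x)|\},\ |\varphi(y)\setminus\varphi(x)|\bigr\}.$$
Fix an order on $H\cup Q$ in which $H$ comes first. The outcome $w$ is obtained from $x$ by reversing the decision on the first $\kappa(x,y)$ pairs of $\varphi(y)\setminus\varphi(x)$. The relations $x$ and $y$ disagree on these pairs. So $w$ lies between them, and the rule is unanimous and grounded.

**Strategyproofness.** Agents other than 1 and 2 have no influence.

Any report of agent 2 changes $x$ on at most $\max\{0,K-|\varphi(x)|\}$ pairs of $(H\cup Q)\setminus\varphi(x)$. Such a change benefits her only if the pair lies in $\varphi(y)$. Her true report makes as many beneficial changes as possible, and no others.

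Any report of agent 1 gives an outcome $w'$ with $|\varphi(w')|\ge K$ or $\varphi(w')\supseteq\varphi(y)$. In either case,
$$d(x,w')\ge|\varphi(w')\setminus\varphi(x)|\ge\kappa(x,y)=d(x,w).$$

**Preservation.** Suppose that $w\ne x$. Then $\varphi(x)\subseteq\varphi(w)$ and $|\varphi(w)|\le K$, so (6) applies to both $x$ and $w$. If no pair of $Q$ was added, then $w^*=x^*$.

Otherwise, the chosen order ensures that $H\setminus y\subseteq\varphi(w)$. So (6) also applies to $y$. Both $y$ and $w$ meet $Q$, and hence $w^*=y^*$.

The outcome thus always has the same closure as one of the reports. It follows that the rule preserves extensions under all four semantics.

**Deviation.** For $i=1$, let $S_1=H$, and let $S_2$ be $H$ together with $K$ pairs of $Q$. The outcome is $S_2$, which has $K$ supports outside $H^*$.

For $i\neq1$, let $S_i=H$ and $S_1=\mathit{Arg}\times\mathit{Arg}$. The outcome is $S_1$, which has $|Q|\ge K$ supports outside $H^*$.

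In both cases the deviation is at least $K$, and $1+|H|/m\le8K$. ∎
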